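# Locally uniform 1/β rates for entropy regularization in smooth zero-sum games require non-degeneracy, with one exception

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Nikaido–Isoda error of the quantal response equilibrium at inverse temperature $\beta$ for smooth two-player zero-sum games on tori, in the worst case over a small $C^\infty$ neighborhood of a given game. Nguyen et al. (UAI 2026) state a rate of $(d_x+d_y)/(2\beta)$ for every game with sparse non-degenerate equilibria. We determine how far this hypothesis can be relaxed. The local worst-case error is always $\Theta(1/\beta)$ or $\Theta(\log\beta/\beta)$. The first case occurs exactly when each equilibrium potential either has only non-degenerate minimizers, or has a single minimizer, of the form $t^4+|w|^2$. In that case we identify the leading constant, and show that the dimension-only constant is incorrect in general, even for a fixed game with a unique non-degenerate equilibrium. When all minimizers have Hessian corank at most one, and so for every smooth game on $\mathbb T\times\mathbb T$, we also compute the coefficient of $\log\beta/\beta$. If a potential violating the criterion arises from a pure strategy of the opponent, then a single nearby game has error of order $\log\beta/\beta$ at all large $\beta$.

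## 1 INTRODUCTION

A mixed Nash equilibrium (MNE) of a continuous zero-sum game is often approached through a smoothed problem, in which both players pay an entropy penalty of weight $1/\beta$. Its solution, the quantal response equilibrium (QRE) [2], is unique, and is the stationary point of Langevin descent-ascent [4]. Smoothing introduces a bias, which dictates how cold the system must be to reach a given accuracy.

For Lipschitz payoffs the bias, measured by the duality gap, is $\mathcal O(\log\beta/\beta)$ [4, 1, 5]. Nguyen et al. [1] single out the smooth games with sparse non-degenerate MNE, state the rate $(d_x+d_y)/(2\beta)+\mathcal O(\beta^{-2})$ for each of them, and leave degenerate games open. Two questions follow. For which games can the logarithm be removed in a way that survives small changes of the payoff? What is the leading term?

**Contributions.** We consider smooth payoffs on tori and take the worst case over a small $C^\infty$ neighborhood of a game.

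- **The two local rates** (Section 5). In every dimension, the local rate is $1/\beta$ if and only if each equilibrium potential is non-degenerate or has a single quartic minimizer. Otherwise it is $\log\beta/\beta$ (Theorem 5). A single sextic minimizer already forces the logarithm, and so does a quartic minimizer accompanied by any other minimizer.
- **The leading constant** (Section 6). When the rate is $1/\beta$, we identify its constant (Theorem 10). For non-degenerate games it involves the equilibrium weights and Hessians. This disproves Proposition 16(1) of [1].
- **The coefficient of the logarithm** (Section 7). When all minimizers have corank at most one, we give an exact formula in terms of their masses and vanishing orders (Theorem 13).
- **Fixed games** (Section 7). If the criterion fails against a pure strategy, one nearby game is hard at all low temperatures (Theorem 16).

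The word "local" matters. In Theorems 5 and 13 the hard game may depend on $\beta$, as it does in the minimax formulation of [1]. A game that violates the criterion may itself have error $\mathcal O(1/\beta)$ (Section 8).

## 2 RELATED WORKS

**Approximation quality of QRE.** Upper bounds are given by Cen, Wei and Chi [3] for finite games, and by Domingo-Enrich et al. [4] and Becker and Sunberg [5] for continuous games. The closest work is [1]. We use its decomposition of the error into two single-player terms, and we follow its strategy of building a game around two prescribed Gibbs measures. Its product construction does not stay near a given payoff, so we use an additive one. The non-degeneracy hypothesis comes from Wang and Chizat [6].

**Laplace's method.** For a fixed potential with finitely many non-degenerate minimizers, Hwang [7] showed that the limiting Gibbs weights are proportional to $(\det\nabla^2V)^{-1/2}$. Degenerate minimizers of a fixed potential are treated in [8, 9]. In a game the potential moves with $\beta$, and the opponent can impose other weights.

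**Singularities and sublevel sets.** Normal forms and unfoldings of minima are classical [10, 11], as is the stability of upper bounds on sublevel volumes under perturbation [12]. Our problem needs a comparison between the narrowest and the widest well of the same perturbed function. We obtain it by extending the divided-difference argument for sublevel sets in [13].

## 3 PROBLEM SETTING AND STATEMENT

### 3.1 PROBLEM SETTING

**Games.** A game is a function $\ell\in C^\infty(\mathbb T^{d_x}\times\mathbb T^{d_y})$, with $\mathbb T=\mathbb R/\mathbb Z$ and $x$ minimizing. Functions carry the $C^\infty$ topology and probability measures the weak topology. The potentials of $(\mu,\nu)$ and its Nikaido–Isoda error are

$$V_\nu=\int\ell(\cdot,y)\,\nu(dy),\qquad W_\mu=-\int\ell(x,\cdot)\,\mu(dx),\qquad \mathrm{NI}(\mu,\nu)=-\min V_\nu-\min W_\mu .$$

An MNE is a zero of NI. Equivalently, $\mu$ is supported in $\arg\min V_\nu$ and $\nu$ in $\arg\min W_\mu$.

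**QRE.** Let $\mu_V^\beta\propto e^{-\beta V}dx$ and $H(\mu)=\int\mu\log\mu$, identifying measures with their densities. The QRE $(\mu^\beta,\nu^\beta)$ is the saddle point of $\iint\ell\,d\mu\,d\nu+\beta^{-1}H(\mu)-\beta^{-1}H(\nu)$. It is the unique pair such that $\mu^\beta$ and $\nu^\beta$ are the Gibbs measures of $V_{\nu^\beta}$ and $W_{\mu^\beta}$ [4]. Put

$$g(U)=\frac{\int(U-\min U)e^{-U}}{\int e^{-U}},\qquad G_\ell(\beta)=\beta\,\mathrm{NI}(\mu^\beta,\nu^\beta).$$

As in [1, Eq. (7)],

$$G_\ell(\beta)=g(\beta V_{\nu^\beta})+g(\beta W_{\mu^\beta}).\tag{1}$$

On $\mathbb T^d$ we have $H\ge0$, and $V-\min V$ grows at most quadratically from a minimizer. So for $\beta\ge1$,

$$g(\beta V)=\log\max\mu_V^\beta-H(\mu_V^\beta),\qquad \log\max\mu_V^\beta\le\tfrac d2\log\beta+C,\tag{2}$$

where $C$ depends only on $d$ and a bound on $\|V\|_{C^2}$.

**Types of minimizers.** Suppose the Hessian of $V$ at a minimizer $z$ has corank $k$. By the splitting lemma (the Morse lemma with parameters [14]), there are smooth coordinates $(u,w)\in\mathbb R^k\times\mathbb R^{d-k}$ centered at $z$ in which $V-\min V=f(u)+|w|^2$, with $f\ge0$ and $\nabla^2f(0)=0$. If $k\le1$ we can therefore write

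$$V-\min V=f(t)+|w|^2,\qquad (t,w)\in\mathbb R\times\mathbb R^{d-1}.\tag{3}$$

The *order* $p(z)\in\{2,4,\dots,\infty\}$ is the vanishing order of this $f$. It is the largest vanishing order of $V-\min V$ along a regular curve through $z$, so it does not depend on coordinates. If $p(z)<\infty$, we may take $f=t^{p(z)}$, and $z$ is an isolated minimizer.

**Definition 1.** A potential is *non-degenerate* if all its minimizers have positive definite Hessian. It is *quartic* if it has exactly one minimizer, of corank one and order 4. It is *tame* if it is non-degenerate or quartic. A game is *tame* if both potentials of every MNE are tame.

### 3.2 PROBLEM STATEMENT

For a neighborhood $\mathcal U$ of $\ell$, let

$$E_{\mathcal U}(\beta)=\sup_{\ell'\in\mathcal U}G_{\ell'}(\beta),$$

so that the worst-case error on $\mathcal U$ is $E_{\mathcal U}(\beta)/\beta$. We seek the growth of $E_{\mathcal U}$ for small $\mathcal U$, and the two numbers

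$$A(\ell)=\inf_{\mathcal U}\lim_{\beta\to\infty}E_{\mathcal U}(\beta),\qquad \gamma(\ell)=\inf_{\mathcal U}\lim_{\beta\to\infty}\frac{E_{\mathcal U}(\beta)}{\log\beta}.\tag{4}$$

A formula for either number asserts that it holds both with $\liminf$ and with $\limsup$ in place of $\lim$.

## 4 LOCAL REDUCTION TO A SINGLE-PLAYER ANALYSIS

A *pair* $(V,\mu)$ is a smooth potential together with a probability measure supported in $\arg\min V$. It is *finite* if $\operatorname{supp}\mu=\arg\min V$ is a finite set. A sequence $(V_n,\beta_n)$ *approaches* $(V,\mu)$ if $\beta_n\to\infty$, $V_n\to V$ and $\mu_{V_n}^{\beta_n}\to\mu$. We use the same word for families $(V_\beta)$ as $\beta\to\infty$.

**Lemma 2 (Upper reduction).** *If $\ell_n\to\ell$ and $\beta_n\to\infty$, then along a subsequence the QRE potentials of $\ell_n$ at $\beta_n$ approach $(V_\nu,\mu)$ and $(W_\mu,\nu)$, for some MNE $(\mu,\nu)$ of $\ell$.*

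*Proof.* Extract a weak limit $(\mu,\nu)$ of the QREs. The potentials then converge in $C^\infty$. By (1) and (2) the NI errors tend to zero, so $\mathrm{NI}(\mu,\nu)=0$. □

For arbitrary potentials $V',W'$ and measures $\mu',\nu'$, define

$$\ell'(x,y)=\ell(x,y)+(V'-V_{\nu'})(x)-(W'-W_{\mu'})(y),\tag{5}$$

where $V_{\nu'},W_{\mu'}$ are computed in $\ell$. In the game $\ell'$, the potentials of $(\mu',\nu')$ are $V'$ and $W'$, up to additive constants.

**Lemma 3 (Lower reduction).** *Let $(\mu,\nu)$ be an MNE of $\ell$, and $\mathcal U$ a neighborhood of $\ell$. If $V_\beta$ and $W_\beta$ approach pairs close enough to $(V_\nu,\mu)$ and $(W_\mu,\nu)$, then $E_{\mathcal U}(\beta)\ge g(\beta V_\beta)+g(\beta W_\beta)$ for all large $\beta$.*

*Proof.* The game (5) depends continuously on $(V',\mu',W',\nu')$, and equals $\ell$ at $(V_\nu,\mu,W_\mu,\nu)$. Apply it to $V_\beta$, $W_\beta$ and their Gibbs measures. For large $\beta$ the resulting game lies in $\mathcal U$, and these measures are its QRE. Now use (1). □

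The next lemma produces the logarithm. A wide well can share mass with a narrow one only if it is lifted by an amount of order $\log\beta/\beta$, and the player pays for this lift. The proof is in Appendix A.

**Lemma 4 (Lifting wells).** *Every finite pair $(V,\sum_i a_i\delta_{z_i})$ is approached by a family $V_\beta$. If all $z_i$ have corank at most one and some $z_i$ has order 2, the family can be chosen so that*

$$\liminf_{\beta\to\infty}\frac{g(\beta V_\beta)}{\log\beta}\ge\sum_i a_i\Big(\frac12-\frac1{p(z_i)}\Big).$$

## 5 THE TWO LOCAL RATES

**Theorem 5.** *Let $\ell$ be a smooth game on $\mathbb T^{d_x}\times\mathbb T^{d_y}$.*

1. *If $\ell$ is tame, some neighborhood $\mathcal U$ satisfies $\sup_{\beta>0}E_{\mathcal U}(\beta)<\infty$.*
2. *If $\ell$ is not tame, every neighborhood $\mathcal U$ satisfies $\liminf_{\beta\to\infty}E_{\mathcal U}(\beta)/\log\beta>0$.*

*Moreover, $\liminf_{\beta\to\infty}E_{\mathcal U}(\beta)\ge(d_x+d_y)/2$ for every $\ell$ and $\mathcal U$. Hence, by (2), the worst-case error on every small enough neighborhood is $\Theta(1/\beta)$ in the first case and $\Theta(\log\beta/\beta)$ in the second.*

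The theorem rests on three single-player lemmas, proved in Appendix B. For non-degenerate $V$ with minimizers $z_i$, and $\mu=\sum_i a_i\delta_{z_i}$, put

$$s_i=\sqrt{\det\nabla^2V(z_i)},\qquad \Gamma(V,\mu)=\sum_{i:\,a_i>0}a_i\log\frac{\max_j a_js_j}{a_is_i}\ \ge0.$$

**Lemma 6 (Non-degenerate potentials).** *If $V$ is non-degenerate and $(V_n,\beta_n)$ approaches $(V,\mu)$, then $g(\beta_nV_n)\to d/2+\Gamma(V,\mu)$. Convergence of $V_n$ in $C^2$ suffices.*

For quartic potentials the relevant constant is $\kappa=\sup_{a,b\in\mathbb R}g(t^4+at^2+bt)$, with integrals taken over $\mathbb R$.

**Lemma 7 (Quartic potentials).** *We have $\kappa\le\frac43\log12$. If $V$ is quartic with minimizer $z$ and $(V_n,\beta_n)$ approaches $(V,\delta_z)$, then*

$$\limsup_n g(\beta_nV_n)\le\frac{d-1}2+\kappa.$$

*There are approaching families whose limits are arbitrarily close to this bound.*

**Lemma 8 (Unfolding).** *Every pair $(V,\mu)$ is a limit of finite non-degenerate pairs. If $V$ is not tame, it is also a limit of finite pairs with at least two minimizers, of which one has corank one and all others have order 2.*

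The exception arises from counting roots. Two wells of a quartic polynomial that lie at the same height have the same width. A sextic has room for $t^2(t-\varepsilon)^4$, whose wells have widths $\beta^{-1/2}$ and $\beta^{-1/4}$. The proof of Lemma 8 shows that every minimizer of corank at least two hides a sextic, or a still flatter minimizer.

*Proof of Theorem 5.* If part 1 fails, there are $\ell_n\to\ell$ and $\beta_n$ with $G_{\ell_n}(\beta_n)\to\infty$. Since $G_{\ell_n}(\beta)\le2\beta\|\ell_n\|_\infty$, we have $\beta_n\to\infty$. This contradicts Lemmas 2, 6 and 7.

For part 2, choose an MNE with a potential that is not tame. Apply the second part of Lemma 8 to that player and the first part to the opponent. The degenerate well has positive mass and order at least 4, so Lemmas 4 and 3 give the claim.

For the last assertion, apply the first part of Lemma 8 to both players, and then Lemmas 4, 6 and 3. □

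**Remark 9 (Coarser topologies).** For $C^2$ or $C^3$ neighborhoods, the exception disappears and the criterion is non-degeneracy alone. Sufficiency follows from Lemma 6. For necessity, let $\chi$ denote cutoffs equal to 1 near the origin. Then $(1-\chi(t/\varepsilon)\chi(w))t^4+|w|^2$ is not tame, and it converges to $t^4+|w|^2$ in $C^3$. Insert it in (5) and apply part 2.

## 6 THE LEADING CONSTANT

Set $A(V,\mu)=d/2+\Gamma(V,\mu)$ if $V$ is non-degenerate, and $A(V,\mu)=(d-1)/2+\kappa$ if $V$ is quartic.

**Theorem 10.** *For every tame game,*

$$A(\ell)=\sup_{(\mu,\nu)\ \mathrm{MNE}}\big[A(V_\nu,\mu)+A(W_\mu,\nu)\big].$$

*If $\ell$ has a unique MNE $(\mu,\nu)$ and both potentials are non-degenerate, then the game itself satisfies*

$$\mathrm{NI}(\mu^\beta,\nu^\beta)=\frac1\beta\Big[\frac{d_x+d_y}2+\Gamma(V_\nu,\mu)+\Gamma(W_\mu,\nu)+o(1)\Big].\tag{6}$$

*Proof.* The upper bound on $A(\ell)$ follows from Lemmas 2, 6 and 7, and (6) follows from Lemmas 2 and 6 with $\ell_n=\ell$. For the lower bound we use Lemma 3. For a quartic potential, take the families of Lemma 7. For a non-degenerate potential, approximate the weights by positive ones and apply Lemmas 4 and 6, noting that $\Gamma$ is continuous in the weights. □

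Let $\operatorname{Lam}(x)$ be the solution $\lambda\ge0$ of $\lambda e^\lambda=x$. This function is familiar from the gap between max and softmax [15].

**Corollary 11.** *Suppose that, at every MNE, each potential has at most $m$ minimizers, with Hessian eigenvalues in $[\sigma,K\sigma]$ for some $\sigma>0$. Then*

$$A(\ell)\le\sum_{d\in(d_x,d_y)}\Big[\frac d2+\operatorname{Lam}\Big(\frac{(m-1)K^{d/2}}e\Big)\Big],$$

*and equality holds for some such game.*

*Proof.* By continuity assume all $a_i>0$. Let $h_i=\log(\max_ja_js_j/(a_is_i))$, labeled so that $h_1=0$. Then $a_i\propto e^{-h_i}/s_i$ and $\Gamma=\sum_i a_ih_i$. Let $\lambda=\operatorname{Lam}((m-1)K^{d/2}/e)$. Since $(h-\lambda)e^{-h}\le e^{-\lambda-1}$,

$$s_1\sum_i(h_i-\lambda)\frac{e^{-h_i}}{s_i}\le-\lambda+(m-1)K^{d/2}e^{-\lambda-1}=0.$$

So $\Gamma\le\lambda$. Equality holds with Hessian $K\sigma I$ at $z_1$, Hessian $\sigma I$ at $m-1$ other minimizers, and $h_i=\lambda+1$ for $i>1$. For the game $V(x)-W(y)$, all weights on the minimizers give an MNE. □

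**Remark 12 (Comparison with [1]).** In (6), $\Gamma$ vanishes exactly when the equilibrium weights are Hwang's weights, $a_i\propto1/s_i$ on the support. This holds for pure equilibria and for the symmetric game tested numerically in [1]. Appendix D.3 of [1] treats all wells of the QRE potential as global minimizers. In general their heights differ by amounts of order $1/\beta$, which is the order of the term being computed. The minimax lower bound in Proposition 16(2) of [1] is unaffected.

## 7 THE COEFFICIENT OF THE LOGARITHM

For a pair whose minimizers all have corank at most one, define

$$\gamma(V,\mu)=\int\Big(\frac12-\frac1{p(z)}\Big)\mu(dz)-\inf_{z\in\arg\min V}\mu(\{z\})\,\Delta(p(z)).\tag{7}$$

Here $\Delta(p)=\frac1{p-2}-\frac1p$ for $4\le p<\infty$, and $\Delta(2)=\Delta(\infty)=0$.

**Theorem 13.** *Suppose that, at every MNE of $\ell$, all minimizers of both potentials have corank at most one. (This is automatic if $d_x=d_y=1$.) Then*

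$$\gamma(\ell)=\sup_{(\mu,\nu)\ \mathrm{MNE}}\big[\gamma(V_\nu,\mu)+\gamma(W_\mu,\nu)\big].$$

The integral in (7) is the cost of lifting every well against a quadratic one. If no quadratic well is present, one must be split off an existing well, whose order then drops by two. The infimum is the least loss incurred by doing so. For a single quartic well the two terms cancel.

A game that is not tame can have $\gamma(\ell)=0$, for instance when its degenerate minimizers carry no mass. The positive coefficient in Theorem 5(2) then tends to zero as $\mathcal U$ shrinks.

The next two lemmas concern pairs whose minimizers all have corank at most one. Proofs for this section are in Appendix C.

**Lemma 14 (Upper bound).** *If $(V_n,\beta_n)$ approaches $(V,\mu)$, then $\limsup_n g(\beta_nV_n)/\log\beta_n\le\gamma(V,\mu)$.*

**Lemma 15 (Lower bound).** *For every $\varepsilon>0$, the pair $(V,\mu)$ is a limit of finite pairs that have only minimizers of corank at most one, have a minimizer of order 2, and satisfy $\sum_ia_i(\frac12-\frac1{p(z_i)})\ge\gamma(V,\mu)-\varepsilon$.*

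Lemmas 2 and 14 give the upper bound in Theorem 13. Lemmas 15, 4 and 3 give the lower bound.

Against a pure strategy, the hard game need not depend on $\beta$.

**Theorem 16.** *Suppose $\ell$ has an MNE in which one player uses a pure strategy and the other player's potential is not tame. Then every neighborhood of $\ell$ contains a game $\ell'$ with $\liminf_{\beta\to\infty}G_{\ell'}(\beta)/\log\beta>0$.*

In particular, a game whose unique MNE is pure is tame if and only if all nearby games have error $\mathcal O(1/\beta)$, even when the constant may depend on the game. The theorem follows from a criterion that can be checked directly.

**Lemma 17.** *Let $(\mu,\delta_{y^*})$ be an MNE of $\ell$, and put $V=\ell(\cdot,y^*)$. Assume that:*

- *$(V,\mu)$ is a finite pair with minimizers $z_0,\dots,z_m$, $m\ge1$, where $z_0$ has corank one and the others have order 2;*
- *$y^*$ is the only minimizer of $W_\mu$, and has order 2;*
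- *$\nabla_y\ell(z_0,y^*)\ne0$.*

*Then $G_\ell(\beta)\ge(\mu(\{z_0\})/4-o(1))\log\beta$.*

## 8 EXAMPLES

**A counterexample to the dimension-only constant.** For $\delta\ge0$, consider the trigonometric polynomial

$$\ell_\delta(x,y)=\sin^2(2\pi x)\big(\delta+\cos^2(\pi x)\big)+\cos(2\pi x)\sin(2\pi y)+\cos(2\pi y).$$

The strategies $\mu=\frac12(\delta_0+\delta_{1/2})$ and $\nu=\delta_0$ form an MNE, with

$$V_\nu=1+\sin^2(2\pi x)(\delta+\cos^2\pi x),\qquad W_\mu=-\cos(2\pi y).$$

This MNE is unique. Optimal strategies in a zero-sum game are interchangeable, so they are supported in $\{0,\frac12\}$ and $\{0\}$. Stationarity at $y=0$ then forces $\int\cos(2\pi x)\,d\mu=0$.

For $\delta>0$ the game is sparse and non-degenerate in the sense of [1], with $V_\nu''(0)=8\pi^2(1+\delta)$ and $V_\nu''(\frac12)=8\pi^2\delta$. By (6),

$$\beta\,\mathrm{NI}(\mu^\beta,\nu^\beta)\longrightarrow1+\tfrac14\log(1+1/\delta),$$

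whereas [1] asserts the limit 1.

For $\delta=0$ the well at $\frac12$ has order 4. Lemma 17 and Theorem 13 give matching bounds, so this fixed game satisfies

$$\mathrm{NI}(\mu^\beta,\nu^\beta)\sim\frac{\log\beta}{8\beta}.$$

A small multiple of $\ell_0$ lies in each Hölder class on $\mathbb T\times\mathbb T$, so the logarithm in the Hölder upper bound of [1] cannot be removed.

**The exception.** For even $p$, let $\ell=\sin^p(\pi x)-\sin^2(\pi y)$. By Laplace's method, $G_\ell(\beta)\to\frac1p+\frac12$ for every $p$. The local behavior differs:

| $p$ | Local rate | Leading term |
|---|---|---|
| $2$ | $1/\beta$ | $A(\ell)=1$ |
| $4$ | $1/\beta$ | $A(\ell)=\kappa+\frac12$ |
| $\ge6$ | $\log\beta/\beta$ | $\gamma(\ell)=\frac12-\frac1{p-2}$ |

## 9 DISCUSSION AND CONCLUSION

If the rate $1/\beta$ is to hold uniformly under smooth perturbations, the non-degeneracy hypothesis can be relaxed by one singularity and no further. Within the non-degenerate class, the constant depends on the number of wells and on their conditioning. On $\mathbb T\times\mathbb T$, Theorems 5, 10 and 13 give the local rate and its coefficient for every smooth game.

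Two questions remain. For minimizers of corank at least two, we determine the local rate but not $\gamma(\ell)$. We also do not know whether Theorem 16 extends to a mixed opponent, who might remove the degeneracy by shifting weight between optimal actions.

## A PROOFS FOR THE LOCAL REDUCTION (SECTION 4)

Throughout the appendices, $c,C>0$ are constants independent of $\beta$ and $n$. Cutoffs take values in $[0,1]$.

*Proof of Lemma 4.* Normalize $\min V=0$. If some minimizer has order 2, label it $z_1$. Choose disjoint balls $B_i$ around the $z_i$, and cutoffs $\chi_i$ with disjoint supports and $\chi_i=1$ on $B_i$. Define

$$Z_i=\int_{B_i}e^{-\beta V},\qquad h_i=\log\frac{Z_i}{a_i}-\log\frac{Z_1}{a_1},\qquad V_\beta=V+\frac1\beta\sum_ih_i\chi_i .$$

Since $c\beta^{-d/2}\le Z_i\le1$, we have $h_i=\mathcal O(\log\beta)$, so $V_\beta\to V$. Also $\int_{B_i}e^{-\beta V_\beta}=a_iZ_1/a_1$, and $V_\beta\ge c$ outside the balls for large $\beta$. So the Gibbs mass of $B_i$ equals $a_i$ up to an exponentially small error. The conditional law on $B_i$ is proportional to $e^{-\beta V}$ and tends to $\delta_{z_i}$. Hence $V_\beta$ approaches the pair.

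We have $\min V_\beta\le V_\beta(z_1)=0$, and $\beta V_\beta\ge h_i$ on $B_i$. Therefore $g(\beta V_\beta)\ge\sum_ia_ih_i-o(1)$. Under the additional hypotheses, (3) gives $Z_1\le C\beta^{-d/2}$ and $Z_i\ge c\beta^{-(d-1)/2-1/p}$ for every finite $p\le p(z_i)$. Thus $h_i\ge(\frac12-\frac1p)\log\beta-\mathcal O(1)$, which proves the claim. □

## B PROOFS FOR THE TWO LOCAL RATES (SECTION 5)

### B.1 PROOF OF LEMMA 6

Put $U_n=\beta_n(V_n-\min V_n)$, and take small disjoint balls $B_i$ around the $z_i$. For large $n$, the function $V_n$ is uniformly strongly convex on $B_i$, with minimizer $z_{n,i}\to z_i$, and $U_n\ge c\beta_n$ outside the balls.

Along a subsequence, $U_n(z_{n,i})\to h_i\in[0,\infty]$, with $\min_ih_i=0$. Substitute $x=z_{n,i}+u/\sqrt{\beta_n}$. Dominated convergence gives

$$\Big(\frac{\beta_n}{2\pi}\Big)^{d/2}\int_{B_i}e^{-U_n}\to\frac{e^{-h_i}}{s_i},\qquad \Big(\frac{\beta_n}{2\pi}\Big)^{d/2}\int_{B_i}U_ne^{-U_n}\to\Big(h_i+\frac d2\Big)\frac{e^{-h_i}}{s_i},$$

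where both limits are zero if $h_i=\infty$. The exterior is exponentially negligible. Therefore $a_i\propto e^{-h_i}/s_i$, which means $h_i=\log(\max_ja_js_j/(a_is_i))$. It follows that $g(U_n)\to d/2+\Gamma(V,\mu)$. Every subsequence has a further subsequence with this limit, so the whole sequence converges. □

### B.2 REDUCTION TO ONE VARIABLE

Let $z$ be a minimizer of $V$ of corank at most one, and let $V_n\to V$. Take a small box $Q=I\times\{|w|\le\eta\}$ in the coordinates (3), with $I=[-\eta,\eta]$ and $\eta\le\frac12$.

On $Q$ we have $\nabla_w^2V_n\to2\,\mathrm{Id}$ uniformly. So for large $n$, the function $V_n(t,\cdot)$ has a unique minimizer $w_n(t)$, and $w_n\to0$ in $C^\infty(I)$ by the implicit function theorem. Put $f_n(t)=V_n(t,w_n(t))-\min V_n\ge0$. Then $f_n\to f$ in $C^\infty(I)$, and uniformly on $Q$,

$$V_n-\min V_n=f_n(t)+(1+o(1))\,|w-w_n(t)|^2.\tag{8}$$

If $V_n$ has a global minimizer in the interior of $Q$, then $f_n$ and $f_n'$ vanish at some interior point $t_n$.

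### B.3 PROOF OF LEMMA 7

**Step 1: polynomials.** After an affine change of variable, a real quartic with positive leading coefficient and minimum 0 has the form $P(t)=t^2|t-\zeta|^2$, with $\zeta\in\mathbb C$. Let $v(s)=|\{P\le s\}|$, and let $r=r(s)>0$ solve $r(r+|\zeta|)=\sqrt s$.

If $|t|\le r$, then $P(t)\le s$. So $v(s)\ge2r$. Conversely, suppose $P(t)\le s$, and let $\delta=\min(|t|,|t-\zeta|)$. The larger of these two distances is at least $\max(\delta,|\zeta|/2)\ge(\delta+|\zeta|)/3$. Hence $\delta(\delta+|\zeta|)\le3\sqrt s$, and $\delta\le3r$. So $v(s)\le12r$.

Since $r(4s)\le2r(s)$, we get $v(4s)\le12v(s)$, and therefore

$$\int e^{-P/4}=\int_0^\infty v(4s)e^{-s}\,ds\le12\int e^{-P}.\tag{9}$$

Jensen's inequality gives $e^{3g(P)/4}\le12$. Every quartic with positive leading coefficient reduces to $t^4+at^2+bt$ by an affine change of variable and the addition of a constant. Thus $g(P)\le\kappa\le\frac43\log12$.

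**Step 2: comparison with a polynomial.** Use (8) with $f=t^4$. All global minimizers of $V_n$ tend to $z$, so $t_n\to0$. Write $f_n=(t-t_n)^2q_n$, where

$$q_n(t)=\int_0^1(1-u)f_n''\big(t_n+u(t-t_n)\big)\,du.$$

Then $q_n\ge0$ and $q_n\to t^2$ in $C^2(I)$. So $q_n$ has an interior minimizer $t_n'\to0$, and uniformly on $I$,

$$q_n(t)=(1+o(1))\big(q_n(t_n')+(t-t_n')^2\big).$$

Let $P_n=(t-t_n)^2(q_n(t_n')+(t-t_n')^2)$, and define $U_n(t,w')=\beta_n(P_n(t)+|w'|^2)$ on $\mathbb R^d$. With $w'=w-w_n(t)$, equation (8) reads $\beta_n(V_n-\min V_n)=(1+o(1))U_n$, uniformly on $Q$.

By (9), $\int e^{-U_n/4}\le C\int e^{-U_n}$. For $\varphi(u)=e^{-u}$ and $\varphi(u)=ue^{-u}$, and for $|\varepsilon|\le\frac12$ and $u\ge0$,

$$|\varphi((1+\varepsilon)u)-\varphi(u)|\le C|\varepsilon|e^{-u/4}.$$

So the factor $1+o(1)$ changes the numerator and denominator of $g$ by $o(\int e^{-U_n})$. Outside any fixed neighborhood of the origin, all contributions are exponentially negligible, both on the torus and in $\mathbb R^d$. The Jacobian of the chart is continuous and positive, so it cancels in the limit. Hence

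$$g(\beta_nV_n)=g(U_n)+o(1)=\frac{d-1}2+g(\beta_nP_n)+o(1)\le\frac{d-1}2+\kappa+o(1).$$

**Step 3: sharpness.** Take $V_\beta=V+\chi\cdot(a\beta^{-1/2}t^2+b\beta^{-3/4}t)$, where $\chi$ is a cutoff equal to 1 near $z$. This family approaches $(V,\delta_z)$. Rescaling $t$ by $\beta^{1/4}$ and $w$ by $\beta^{1/2}$ gives $g(\beta V_\beta)\to\frac{d-1}2+g(t^4+at^2+bt)$. □

### B.4 PROOF OF LEMMA 8

Normalize $\min V=0$. We use two perturbations. Below, $\chi$ is a cutoff supported in a chart and equal to 1 near its center.

**Pruning.** Approximate $\mu$ by a measure with finite support $F\subset\arg\min V$. By adding small masses, we can make $F$ contain any prescribed finite set of minimizers. Replace $V$ by $V+\delta\rho$, where $\rho\ge0$ is smooth with zero set $F$, and $\delta>0$ is small. This gives a finite pair. The germs of $\rho$ at the points of $F$ can be chosen separately. A non-degenerate germ gives order 2, and a flat germ preserves corank and order. Choosing all germs non-degenerate proves the first assertion.

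**Splitting.** Suppose $V=t^p+|w|^2$ near $z$, with $4\le p<\infty$. Replace $V$ by

$$(1-\chi)V+\chi\cdot\big(t^2(t-\varepsilon)^{p-2}+|w|^2\big).$$

This tends to $V$ as $\varepsilon\to0$, and it replaces $z$ by two minimizers, of orders 2 and $p-2$. Give almost all the mass of $z$ to the second and the rest to the first. A minimizer of corank one and infinite order can first be given any even order $p\ge4$, by adding $\delta\chi t^p$.

Now suppose $V$ is not tame, and let $z$ be a degenerate minimizer.

**Case 1: there is another minimizer.** Prune, keeping both. At $z$, use the germ $\rho=u_1^4+\sum_{j\ge2}u_j^2+|w|^2$ in splitting coordinates. Use non-degenerate germs elsewhere. Then $z$ has corank one and the other minimizers have order 2.

**Case 2: $z$ is the only minimizer, and has corank one.** Its order is at least 6. Make the order a finite $p\ge6$ if necessary, and split. The resulting orders are 2 and $p-2\ge4$.

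**Case 3: $z$ is the only minimizer, and has corank at least two.** We reduce to Case 2. Write $V=f(u)+|w|^2$. Since $f\ge0$ has zero Hessian, $f=q+\mathcal O(|u|^5)$ for a quartic form $q\ge0$. After adding $\delta\chi|u|^4$, we may assume that $q$ is positive definite.

Rotate $u$ so that the first axis minimizes $q$ on the unit sphere, and dilate so that this minimum is 1. With $u=(t,v)$, we have $q\ge|u|^4$ and $q(t,0)=t^4$. The form $q-t^4$ is nonnegative and vanishes on the axis, so it has no terms of degree below two in $v$. Thus

$$|u|^2|v|^2\le q-t^4\le C|u|^2|v|^2 .$$

Let $2b$ be the coefficient of $t^5$ in the Taylor series of $f$. Put $\tau=t^2+bt^3$ and $r=f-\tau^2$. Then $r=(q-t^4)+\mathcal O(|v||u|^4+|u|^6)$. Apply Young's inequality to $|v||u|^4$, and use $|u|^6\le2|u|^2(t^4+|v|^4)$ and $t^4\le4\tau^2$. On a small ball this gives

$$|u|^2\big(\tfrac12|v|^2-C\tau^2\big)\le r\le C\big(|u|^2|v|^2+|u|^6\big).$$

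Write $v=(v_1,v')$, and define

$$f_\varepsilon=f+\varepsilon^2|v|^2-2\varepsilon v_1\tau=r+(\tau-\varepsilon v_1)^2+\varepsilon^2|v'|^2 .$$

Since $\tau^2\le2(\tau-\varepsilon v_1)^2+2\varepsilon^2|v|^2$, on a fixed smaller ball and for all small $\varepsilon>0$,

$$f_\varepsilon\ge\tfrac14|u|^2|v|^2+\tfrac12(\tau-\varepsilon v_1)^2 .$$

So $f_\varepsilon$ vanishes only at the origin, where its Hessian has corank one. Along the regular curve $v_1=\tau(t)/\varepsilon$, $v'=0$, we have $f_\varepsilon=r=\mathcal O_\varepsilon(t^6)$. So the order is at least 6. With $\chi$ supported over this fixed ball, the potential $(1-\chi)V+\chi\cdot(f_\varepsilon+|w|^2)$ falls under Case 2, and it tends to $V$ as $\varepsilon\to0$. □

## C PROOFS FOR THE COEFFICIENT OF THE LOGARITHM (SECTION 7)

### C.1 COMPARING NARROW AND WIDE WELLS

**Lemma 18.** *Let $p\ge2$ be even and let $I$ be an interval of length at most 1. Let $f\ge0$ be smooth on $I$, with $1\le f^{(p)}\le2\,p!$, and put $R(s)=|\{f\le s\}|$. With constants depending only on $p$:*

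1. *$R(s)\le Cs^{1/p}$.*
2. *If $p\ge4$ and $f(t_0)=f'(t_0)=0$ for some $t_0\in I$, then $R(s)\ge c\,\theta^{-1/2}R(\theta s)^{p/2-1}$ for all $\theta\ge1$.*

*Proof.* By greedy selection, a set of measure $R>0$ contains $p+1$ points at distance at least $\rho=R/(4p+4)$ from each other and from any given point. We also use the divided-difference identity

$$\sum_{i=1}^{k+1}\frac{h(t_i)}{\prod_{j\ne i}(t_i-t_j)}=\frac{h^{(k)}(\xi)}{k!}\quad\text{for some }\xi\in I.\tag{10}$$

For part 1, which is standard [13], apply (10) to $f$ with $k=p$ and such nodes in $\{f\le s\}$. This gives $1/p!\le(p+1)s\rho^{-p}$.

For part 2, translate so that $t_0=0$, and put $k=p-2\ge2$. The function $q=f/t^2=\int_0^1(1-u)f''(ut)\,du$ is nonnegative and satisfies $c\le q^{(k)}\le C$. Choose $k+1$ nodes in $\{f\le\theta s\}$, separated from each other and from 0 by $\rho=R(\theta s)/(4p+4)$.

Let $t\in I$ with $|t|\le\rho$. For $i\ne j$,

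$$\frac{|t-t_j|}{|t_i-t_j|}\le1+\frac{|t-t_i|}\rho\le\frac{3|t_i|}\rho .$$

Since $q(t_i)\le\theta s/t_i^2$ and $|t_i|\le1$, every index set $J$ with $i\notin J$ satisfies

$$q(t_i)\prod_{j\in J}\frac{|t-t_j|}{|t_i-t_j|}\le3^k\theta s\rho^{-k}.\tag{11}$$

By (10), some index $i$ satisfies $q(t_i)\ge c\prod_{j\ne i}|t_i-t_j|$. Interpolate $q$ at the other $k$ nodes. Each Lagrange term is bounded by (11). The remainder is at most

$$C\prod_{j\ne i}|t-t_j|\le C'q(t_i)\prod_{j\ne i}\frac{|t-t_j|}{|t_i-t_j|},$$

to which (11) also applies. Hence $f(t)\le Ct^2\theta s\rho^{-k}$. So $f(t)\le s$ whenever $t\in I$ and $|t|\le c\,\theta^{-1/2}\rho^{k/2}$. For $c\le1$ this radius is at most $\rho\le|I|$, and the claim follows. □

### C.2 PROOF OF LEMMA 14

Normalize $\min V_n=0$, and put

$$\mu_n=\mu_{V_n}^{\beta_n},\qquad L_n=\log\beta_n,\qquad \sigma_n=dL_n/\beta_n,\qquad S_n=\{V_n\le\sigma_n\}.$$

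By (2), $\mu_n(S_n)\to1$. Covering $\arg\min V$ by finitely many boxes and using (8) gives $|S_n|\le C\sigma_n^{(d-1)/2}$.

**Entropy bound.** Let $F$ be a finite set of minimizers of finite order. Choose disjoint boxes $Q_z$, $z\in F$, containing no other minimizer. Then $\mu_n(Q_z)\to a_z:=\mu(\{z\})$. Let $R_{n,z}(s)$ be the sublevel measure of the function $f_n$ of $Q_z$. By (8) and Lemma 18(1),

$$|S_n\cap Q_z|\le C\sigma_n^{(d-1)/2}R_{n,z}(\sigma_n),\qquad R_{n,z}(\sigma_n)\le C\sigma_n^{1/p(z)}.$$

For a partition into $N$ sets $D$, Jensen's inequality gives $H(\mu_n)\ge\sum_D\mu_n(D)\log(1/|D|)-\log N$. Apply it to the sets $S_n\cap Q_z$, the rest of $S_n$, and the complement of $S_n$:

$$H(\mu_n)\ge\frac{d-1}2L_n+\sum_{z\in F}\mu_n(S_n\cap Q_z)\log\frac1{R_{n,z}(\sigma_n)}-o(L_n).\tag{12}$$

Together with (2), this gives

$$\limsup_n\frac{g(\beta_nV_n)}{L_n}\le\frac12-\sum_{z\in F}\frac{a_z}{p(z)}.$$

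Minimizers of finite order are isolated, hence countable. Letting $F$ exhaust them proves the lemma when the infimum in (7) is zero.

**The correction term.** If the infimum is positive, all minimizers have finite order at least 4. So there are finitely many, and we take $F=\arg\min V$.

Pass to a subsequence that realizes the limsup and along which $V_n$ has a global minimizer in the interior of one fixed box $Q_z$. Put $p=p(z)$. Since $c\beta_n^{-1/2}\le R_{n,z}(\sigma_n)\le1$, we may also assume that $R_{n,z}(\sigma_n)=\beta_n^{-\lambda+o(1)}$ for some $\lambda\ge0$.

Apply Lemma 18(2) with $s=1/\beta_n$ and $\theta=dL_n$. With (8), it gives

$$\int e^{-\beta_nV_n}\ge c\beta_n^{-(d-1)/2}R_{n,z}(1/\beta_n)\ge\beta_n^{-(d-1)/2-(p/2-1)\lambda-o(1)}.$$

The left side is $1/\max\mu_n$. Combining this with (2) and (12),

$$\limsup_n\frac{g(\beta_nV_n)}{L_n}\le\min\Big\{\frac12,\Big(\frac p2-1\Big)\lambda\Big\}-a_z\lambda-\sum_{z'\ne z}\frac{a_{z'}}{p(z')}.$$

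Since $a_z\le1\le p/2-1$, the right side is largest at $\lambda=1/(p-2)$. There it equals $\int(\frac12-\frac1{p(z')})\,\mu(dz')-a_z\Delta(p)$, which is at most $\gamma(V,\mu)$. □

### C.3 PROOF OF LEMMA 15

Choose $z_*$ attaining the infimum in (7) to within $\varepsilon/3$. Truncate the restriction of $\mu$ to the countably many minimizers of finite order, and discretize its remaining part using minimizers of infinite order. After normalizing and adding a small mass at $z_*$, we obtain finitely supported measures $\mu'\to\mu$ that charge $z_*$. They satisfy $\int p^{-1}d\mu'\to\int p^{-1}d\mu$, and $\mu'(\{z_*\})\to\mu(\{z_*\})$ if $p(z_*)<\infty$. Prune with flat germs, which preserves all orders.

If $p(z_*)=2$, we are done. If $4\le p(z_*)<\infty$, split $z_*$. This lowers $\sum_ia_i(\frac12-\frac1{p(z_i)})$ by an amount arbitrarily close to $\mu'(\{z_*\})\Delta(p(z_*))$. If $p(z_*)=\infty$, give $z_*$ a large finite order $p$ and split it. The loss is then at most $1/(p-2)$, plus an arbitrarily small amount. □

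### C.4 PROOFS OF LEMMA 17 AND THEOREM 16

*Proof of Lemma 17.* Put $D=d_x+d_y$ and $a_0=\mu(\{z_0\})$. By (1) and (2), it suffices to bound the peak densities of the QRE from below and the sum $H(\mu^\beta)+H(\nu^\beta)$ from above.

**Peak densities.** Every optimal strategy of Player 1 is supported in $\{z_0,\dots,z_m\}$. It is not $\delta_{z_0}$, because $y^*$ does not maximize $\ell(z_0,\cdot)$. By Lemma 2, for large $\beta$ the measure $\mu^\beta$ therefore gives mass at least $c$ to a union of small fixed balls around $z_1,\dots,z_m$.

Testing the QRE against the deviations $\mu$ and $\delta_{y^*}$ gives

$$\int(V-\min V)\,d\mu^\beta+\int(W_\mu-\min W_\mu)\,d\nu^\beta\le\mathrm{NI}(\mu^\beta,\nu^\beta)\le\frac{C\log\beta}\beta .$$

Both potentials grow quadratically at the wells under consideration. By Markov's inequality, each of $\mu^\beta$ and $\nu^\beta$ puts a fixed positive mass on some ball of radius $C\sqrt{\log\beta/\beta}$. Thus

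$$\log\max\mu^\beta+\log\max\nu^\beta\ge(D/2-o(1))\log\beta.\tag{13}$$

**Entropies.** For any densities $\tilde\mu,\tilde\nu$, the two saddle inequalities of the QRE imply

$$H(\mu^\beta)+H(\nu^\beta)\le H(\tilde\mu)+H(\tilde\nu)+\beta\,\mathrm{NI}(\tilde\mu,\tilde\nu).$$

Obtain $\tilde\mu$ and $\tilde\nu$ by spreading each atom of $\mu$ and $\delta_{y^*}$ uniformly over a centered Euclidean box with sides $\beta^{-1/2}$. At $z_0$ only, use side $\beta^{-1/4}$ along the kernel of $\nabla^2V(z_0)$. Then

$$H(\tilde\mu)+H(\tilde\nu)=(D/2-a_0/4)\log\beta+\mathcal O(1).$$

Centering cancels the linear Taylor terms, so

$$\|V_{\tilde\nu}-V\|_\infty=\mathcal O(1/\beta),\qquad \|W_{\tilde\mu}-W_\mu\|_{C^1}=\mathcal O(\beta^{-1/2}).$$

In orthogonal coordinates at $z_0$, with $t$ along the kernel, $V-\min V=\mathcal O(t^4+t^2|w|+|w|^2)$. Hence

$$(W_{\tilde\mu}-W_\mu)(y^*)=-\int V\,d(\tilde\mu-\mu)=\mathcal O(1/\beta).$$

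Writing $r$ for the distance from $y$ to $y^*$, we get

$$W_{\tilde\mu}(y)-\min W_\mu\ge cr^2-C\beta^{-1/2}r-C/\beta\ge-C'/\beta .$$

So $\mathrm{NI}(\tilde\mu,\tilde\nu)=\mathcal O(1/\beta)$, and $H(\mu^\beta)+H(\nu^\beta)\le(D/2-a_0/4)\log\beta+\mathcal O(1)$. Subtracting this from (13) proves the lemma. □

*Proof of Theorem 16.* By symmetry, let the MNE be $(\mu,\delta_{y^*})$. Lemma 8 gives a finite pair $(V',\mu')$ near $(\ell(\cdot,y^*),\mu)$, with one minimizer $z_0$ of corank one and at least one other minimizer, all others having order 2. Prune $W_\mu$ to a nearby $W'$ whose only minimizer is $y^*$, of order 2. Form the game (5) with $\nu'=\delta_{y^*}$.

Now add $\varepsilon\varphi(x)\psi(y)$, where $\varphi$ and $\psi$ are smooth and

$$\int\varphi\,d\mu'=0,\qquad\varphi(z_0)=1,\qquad\psi(y^*)=0,\qquad\nabla\psi(y^*)\ne0.$$

This changes neither potential of $(\mu',\delta_{y^*})$. For all but at most one $\varepsilon$, the $y$-gradient of the payoff at $(z_0,y^*)$ is nonzero. So Lemma 17 applies to games arbitrarily close to $\ell$. □
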